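\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\dist}{dist}

\title{BOBA Revisited: A Short Proof of Byzantine Robustness\\ with Label Skewness}
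\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BOBA is a two-stage aggregation rule that protects federated learning from Byzantine clients when label distributions are skewed. Its main guarantee, due to Bao, Wu and He, is a gradient estimation error of optimal order. In this paper, we give a one-page proof of that theorem, with all three constants improved. The proof has a single lemma, which reduces the analysis of the fitted subspace to the mean and variance of a list of real numbers. The original proof takes as a premise that the second stage keeps every honest gradient, although the printed statement omits this. We recover the theorem under the same premise and show by example that it is false without it. We also prove that, for a fixed negative threshold, the threshold filter attains the same order of error with no such premise.
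\end{abstract}

\section{INTRODUCTION}

In federated learning (FL) \citep{FedAvg}, a server trains a model by combining gradients that clients compute on their own data. One Byzantine client can move a plain average anywhere \citep{krum}, so the server needs a robust aggregation rule (AGR). Label skewness makes such a rule harder to design, because an honest client with a rare class can resemble an attacker.

\citet{boba} observed that, with $c$ classes, the expected honest gradients lie in a simplex with $c$ vertices. Their AGR, BOBA, projects the uploaded gradients to a fitted affine subspace and discards those that land far outside an estimate of the simplex. Their Theorem~5.5 bounds its mean squared error, with explicit constants, at the order $O(\epsilon^2+\beta^2\delta^2)$. Here $\epsilon$ measures sampling noise, $\delta$ measures heterogeneity, and $\beta$ is the Byzantine fraction. The supporting analysis has eleven lemmas, and its core is a comparison of two projection maps through a pseudoinverse.

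Our starting point is that only one direction normal to the fitted subspace matters: the one that points to the true gradient. Along it, the whole subspace becomes a single number, and the assumptions become a lower bound on a variance and an upper bound on a second moment. The rest of the error lies inside the subspace, where the filter confines every accepted gradient to a ball. We make three contributions:
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item We give a short, self-contained proof of the error bound, with smaller constants (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}.
\item We show that the premise of the original proof, that no honest gradient is discarded, cannot simply be deleted (Proposition~\ref{prop:counter}).
\item We remove that premise for negative thresholds, at the cost of different constants (Proposition~\ref{prop:uncond}).
\end{itemize}

\section{RELATED WORKS}

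\paragraph{Robust AGRs}
Krum \citep{krum} and the coordinate-wise median and trimmed mean \citep{trmean} were designed for identically distributed clients. Bucketing \citep{bucket} and nearest neighbor mixing \citep{nnm} adapt such rules to heterogeneous data, and \citet{murata} reach the order $\beta^2\delta^2$ with a screening rule. More recently, \citet{salto} treats label skewness without server data, and \citet{lean} formally verify error bounds for five classical AGRs. These results concern rules other than BOBA.

\paragraph{The analysis of BOBA}
The closest work, and the only earlier proof of the theorem that we know, is Appendix~B.2 of \citet{boba}. We keep three of its observations: the final trimmed loss is at most the initial one, at least $n-2f$ honest clients survive trimming, and accepted label estimates have bounded $\ell_1$ norm. Section~\ref{sec:theory} describes what we replace.

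\paragraph{Trimmed fitting and stability of subspaces}
The first stage of BOBA is a form of least trimmed squares \citep{lts}, studied for subspaces by \citet{maronna} and \citet{croux}. Its monotonicity is the concentration-step argument of \citet{cstep}. Our lemma is a least-squares relative of Whitney's angle bound \citep[Lemma~2.1]{bdg}, and can also be read as a bound on leverage in simple linear regression \citep{hat}. Controlling barycentric coordinates by the altitudes of a simplex, as we do for Proposition~\ref{prop:uncond}, is standard in computational geometry \citep[Lemma~2.4]{bdg}.

\section{FL WITH LABEL SKEWNESS}

\paragraph{Setup}
We use the model of \citet{boba} and fix one round of training. The $n$ clients are split into an honest set $\cH$ and a Byzantine set $\cB$. The server knows an integer $f$ with $|\cB|\le f<n/2$, and we write $\beta=|\cB|/n$. Client $i$ uploads $g_i\in\R^d$. For each of $c\ge2$ classes, the server computes a gradient $\gamma_z$ from its own samples of class $z$. Honest and server gradients are random, and a bar denotes their expectation. With $\mu=\frac1{|\cH|}\sum_{i\in\cH}g_i$, the goal is to estimate $\bar\mu=\E\mu$. All norms are Euclidean.

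\paragraph{Byzantine attack}
The vectors $g_i$, $i\in\cB$, are unrestricted and may depend on all the others. We assume no independence.

\paragraph{Label skewness}
The data distribution of an honest client $i$ is a mixture of the $c$ class distributions. By linearity of expectation,
\begin{equation}\label{eq:skew}
\bar g_i=\sum_{z=1}^c p_{iz}\bar\gamma_z,\qquad p_{iz}\ge0,\qquad \sum_{z=1}^c p_{iz}=1 .
\end{equation}
The \emph{honest subspace} $\cP^*$ is the affine hull of $\bar\gamma_1,\dots,\bar\gamma_c$. It has dimension at most $c-1$, and it contains $\bar\mu$ and every $\bar g_i$.

\section{THE BOBA ALGORITHM}

\subsection{Stage 1: Trimmed Subspace Fitting}

The trimmed loss of an affine subspace $\cP$ is
\[
\ell_t(\cP)=\min_{|\cN|=n-f}\ \sum_{i\in\cN}\dist(g_i,\cP)^2 ,
\]
where $\cN$ ranges over sets of clients. BOBA starts from a $(c-1)$-dimensional affine subspace $\cP_0$ through $\gamma_1,\dots,\gamma_c$. It then minimizes the sum alternately over $\cN$ and over $(c-1)$-dimensional $\cP$. Neither update increases the sum, so the final subspace $\hat\cP$ satisfies
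\begin{equation}\label{eq:mono}
\ell_t(\hat\cP)\le\ell_t(\cP_0).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\hat\cP$. It is affine and $1$-Lipschitz.

\subsection{Stage 2: Filtering by Estimated Labels}

For each client $i$, BOBA solves $\Pi(g_i)=\sum_z\hat p_{iz}\Pi(\gamma_z)$ with $\sum_z\hat p_{iz}=1$. Given a threshold $\pmin\le0$, the accepted set and the output are
\[
\cA=\Big\{i:\min_z\hat p_{iz}\ge \pmin\Big\},\qquad \hat\mu=\frac1{|\cA|}\sum_{i\in\cA}\Pi(g_i).
\]
To define the output in all cases, we set $\cA=\emptyset$ if the points $\Pi(\gamma_z)$ are affinely dependent, and return their centroid whenever $\cA=\emptyset$. Only Proposition~\ref{prop:uncond} uses this convention.

This threshold filter is the one that \citet{boba} analyze. Their implementation adds a \emph{top-up}: if fewer than $n-f$ clients pass, it averages over the $n-f$ clients with the largest $\min_z\hat p_{iz}$. The top-up has no effect when $\cH\subseteq\cA$.

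\section{THEORETICAL ANALYSIS}\label{sec:theory}

We first state the error bound and compare its two proofs, and then examine the premise $\cH\subseteq\cA$. All proofs are in Appendix~\ref{app:proofs}. Our two assumptions are Assumptions~5.2 and~5.3 of \citet{boba}.

\begin{assumption}[Bounded variations]\label{as:var}
For every $i\in\cH$ and every class $z$,
\[
\E\|g_i-\bar g_i\|^2\le\epsilon^2,\qquad \|\bar g_i-\bar\mu\|\le\delta,\qquad
\E\|\gamma_z-\bar\gamma_z\|^2\le\epsilon_s^2,\qquad \|\bar\gamma_z-\bar\mu\|\le\delta_s .
\]
\end{assumption}

\begin{assumption}[Bounded singular value]\label{as:sing}
For every $\cS\subseteq\cH$ of size $n-2f$, the matrix with columns $\bar g_i-\frac1{|\cS|}\sum_{j\in\cS}\bar g_j$, $i\in\cS$, has $(c-1)$-th singular value at least $\sigma>0$.
\end{assumption}

\begin{theorem}[Gradient estimation error of BOBA]\label{thm:main}
Let $\lambda=(n-f)\delta^2/\sigma^2$ and $\rho=1+2c|\pmin|$. Under Assumptions~\ref{as:var} and~\ref{as:sing}, with or without the top-up,
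\begin{equation}\label{eq:main}
\E\big[\|\hat\mu-\bar\mu\|^2\,\I\{\cH\subseteq\cA\}\big]\le(3+8\lambda)\epsilon^2+(2\lambda+3c\rho^2\beta^2)\epsilon_s^2+3\rho^2\beta^2\delta_s^2 .
\end{equation}
In particular, if $\cH\subseteq\cA$ almost surely, then
\begin{equation}\label{eq:orig}
\E\|\hat\mu-\bar\mu\|^2\le C_1\epsilon^2+C_2\epsilon_s^2+C_3\beta^2\delta_s^2,
\end{equation}
where, with $\kappa=\frac1{n-2f}+\frac{\delta^2}{\sigma^2}$,
\[
C_1=4+8\kappa\big(2(n-f)+|\cH|\big),\qquad C_2=16\kappa(n-f)+c\beta^2C_3,\qquad C_3=16(1+c|\pmin|)^2 .
\]
\end{theorem}

Inequality \eqref{eq:orig} is Theorem~5.5 of \citet{boba}, with its exact constants. The premise $\cH\subseteq\cA$ is also theirs. It is absent from their statement, but it opens their Appendix~B.2.7, and the proof there uses it to count every honest client in $\hat\mu$. That appendix also gives a pathwise version and a version for exhaustive search. Our proof yields both; see the remark in Appendix~\ref{app:main}.

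\paragraph{Comparison with the original proof}
The argument is shorter for two reasons.
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=0pt]
\item \emph{Stage 1 is analyzed on a line.} The original proof writes $\bar\mu$ as an affine combination of $n-2f$ expected gradients. It constructs the coefficients with a pseudoinverse, corrects them to sum to one, bounds their norm, and applies them to a matrix of differences between two projections. Lemma~\ref{lem:line} replaces this chain with a two-term Cauchy--Schwarz inequality. It also shows that the summand $\frac1{n-2f}$ in $\kappa$ is unnecessary.
\item \emph{The error is split at $\Pi(\bar\mu)$.} The two parts are then orthogonal, and each involves one stage. We need no projection error bound for individual clients, no comparison of honest and Byzantine label estimates, and no reduction to the case in which every attacker passes.
\end{itemize}

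The next result shows that no argument can establish \eqref{eq:orig} from the two assumptions alone.

\begin{proposition}[The premise cannot be deleted]\label{prop:counter}
There are instances satisfying Assumptions~\ref{as:var} and~\ref{as:sing} in which:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $\beta=0$, $\pmin=0$, and \eqref{eq:orig} fails, with or without the top-up;
\item for any given $\pmin\le0$, the top-up makes $\E\|\hat\mu-\bar\mu\|^2$ arbitrarily large while every parameter in \eqref{eq:orig} stays fixed.
\end{enumerate}
\end{proposition}

For a negative threshold and no top-up, a bound of the same form does hold without the premise.

\begin{proposition}[Error bound without the premise]\label{prop:uncond}
Under Assumptions~\ref{as:var} and~\ref{as:sing}, the threshold filter with $\pmin<0$ satisfies
\[
\big(\E\|\hat\mu-\bar\mu\|^2\big)^{1/2}\le C(\epsilon+\epsilon_s)+\rho\beta\delta_s,
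\qquad
C=\rho\sqrt c+\Big(4+\frac1{|\pmin|}\Big)\frac{\sqrt{n-f}\,(\delta+\rho\delta_s)}{\sigma}.
\]
\end{proposition}

\citet{boba} consider the regime $\delta^2/\sigma^2=O(1/n)$, $\epsilon_s=O(\epsilon)$, $\delta_s=O(\delta)$ and $c=O(1)$. There, any fixed $\pmin<0$ gives $C=O(1)$. The mean squared error is thus $O(\epsilon^2+\beta^2\delta^2)$ even when honest clients are sometimes rejected.

\section{CONCLUSION}

The error bound for BOBA follows from one scalar inequality, a bound on the radius of the accepted region, and Pythagoras' theorem. The bound as originally printed needs the premise that honest gradients are kept. Its order survives without that premise when the threshold is a negative constant and the top-up is not used.

\begin{thebibliography}{99}\small

\bibitem[Afaq(2026)]{salto}
K.~U. Afaq. FedSALTO: Two-sided filtering for label-skewed federated learning under Byzantine attacks. arXiv:2612.38512, 2026.

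\bibitem[Allouah et~al.(2023)]{nnm}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In \emph{AISTATS}, 2023.

\bibitem[Bao et~al.(2024)]{boba}
W.~Bao, J.~Wu, and J.~He. BOBA: Byzantine-robust federated learning with label skewness. In \emph{AISTATS}, PMLR 238:892--900, 2024. arXiv:2208.12932.

\bibitem[Blanchard et~al.(2017)]{krum}
P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, and J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. In \emph{NeurIPS}, 2017.

\bibitem[Boissonnat et~al.(2013)]{bdg}
J.-D. Boissonnat, R.~Dyer, and A.~Ghosh. The stability of Delaunay triangulations. arXiv:1304.2947, 2013.

\bibitem[Croux et~al.(2017)]{croux}
C.~Croux, L.~A. Garc\'ia-Escudero, A.~Gordaliza, C.~Ruwet, and R.~San~Mart\'in. Robust principal component analysis based on trimming around affine subspaces. \emph{Statistica Sinica}, 27:1437--1459, 2017.

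\bibitem[Hoaglin and Welsch(1978)]{hat}
D.~C. Hoaglin and R.~E. Welsch. The hat matrix in regression and ANOVA. \emph{The American Statistician}, 32:17--22, 1978.

\bibitem[Karimireddy et~al.(2022)]{bucket}
S.~P. Karimireddy, L.~He, and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. In \emph{ICLR}, 2022.

\bibitem[Maronna(2005)]{maronna}
R.~Maronna. Principal components and orthogonal regression based on robust scales. \emph{Technometrics}, 47:264--273, 2005.

\bibitem[McMahan et~al.(2017)]{FedAvg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera~y~Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[Murata et~al.(2024)]{murata}
T.~Murata, K.~Niwa, T.~Fukami, and I.~Tyou. Simple minimax optimal Byzantine robust algorithm for nonconvex objectives with uniform gradient heterogeneity. In \emph{ICLR}, 2024.

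\bibitem[Rousseeuw(1984)]{lts}
P.~J. Rousseeuw. Least median of squares regression. \emph{Journal of the American Statistical Association}, 79:871--880, 1984.

\bibitem[Rousseeuw and Van~Driessen(2006)]{cstep}
P.~J. Rousseeuw and K.~Van~Driessen. Computing LTS regression for large data sets. \emph{Data Mining and Knowledge Discovery}, 12:29--45, 2006.

\bibitem[Sharma et~al.(2026)]{lean}
A.~Sharma, K.~Parewa, and S.~Kumar. Mechanized verification of Byzantine-resilient gradient aggregation in federated learning. arXiv:2612.46395, 2026.

\bibitem[Yin et~al.(2018)]{trmean}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. In \emph{ICML}, 2018.

\end{thebibliography}

\newpage
\appendix
\section{DEFERRED PROOFS}\label{app:proofs}

\subsection{Gradient Estimation Error of BOBA}\label{app:main}

BOBA commutes with translations, so we take $\bar\mu=0$. Then $\cP^*$ is a linear subspace. Write $s=n-2f$.

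\begin{lemma}\label{lem:line}
For every affine subspace $\cP$ and every $\cS\subseteq\cH$ of size $s$,
\[
\dist(0,\cP)^2\le\frac{\delta^2}{\sigma^2}\sum_{i\in\cS}\dist(\bar g_i,\cP)^2 .
\]
\end{lemma}

\begin{proof}
For a unit vector $u$, let $a$ and $b$ be the mean and standard deviation of $\langle u,\bar g_i\rangle$ for $i$ uniform in $\cS$, and let $v$ be the projection of $u$ onto $\cP^*$. The columns in Assumption~\ref{as:sing} lie in $\cP^*$ and have rank at least $c-1$, so they span it. The two assumptions therefore give
\begin{equation}\label{eq:moments}
a^2+b^2\le\delta^2\|v\|^2,\qquad sb^2\ge\sigma^2\|v\|^2 .
\end{equation}
Hence $a^2\le(K-1)b^2$ with $K=s\delta^2/\sigma^2$. Taking $u\in\cP^*$ shows that $K\ge1$.

Now suppose $t=\dist(0,\cP)>0$, and choose $u$ so that $tu$ is the point of $\cP$ nearest to $0$. Then $\langle u,x\rangle=t$ for all $x\in\cP$. By Cauchy--Schwarz,
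\[
t^2\le\big(|t-a|+\sqrt{K-1}\,b\big)^2\le K\big((t-a)^2+b^2\big)=\frac{\delta^2}{\sigma^2}\sum_{i\in\cS}\big(t-\langle u,\bar g_i\rangle\big)^2,
\]
and $|t-\langle u,\bar g_i\rangle|\le\dist(\bar g_i,\cP)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $o=\Pi(0)$, and let $y_i=\sum_zp_{iz}\gamma_z$ for $i\in\cH$. Fix a deterministic set $\cT$ of $n-f$ honest clients, and define $X,Y,Z\ge0$ by
\[
X^2=\sum_{i\in\cT}\|g_i-\bar g_i\|^2,\qquad Y^2=\sum_{i\in\cT}\|y_i-\bar g_i\|^2,\qquad Z^2=\sum_{z=1}^c\|\gamma_z-\bar\gamma_z\|^2 .
\]
By \eqref{eq:skew}, Assumption~\ref{as:var} and convexity of the squared norm,
\begin{equation}\label{eq:noise}
\E X^2\le(n-f)\epsilon^2,\qquad \E Y^2\le(n-f)\epsilon_s^2,\qquad \E Z^2\le c\epsilon_s^2,\qquad \E\|\mu\|^2\le\epsilon^2 .
\end{equation}

\textbf{Step 1: the error normal to $\hat\cP$.}
Since $y_i\in\cP_0$, \eqref{eq:mono} gives $\ell_t(\hat\cP)\le\sum_{i\in\cT}\|g_i-y_i\|^2\le(X+Y)^2$. The $n-f$ clients nearest to $\hat\cP$ include a set $\cS$ of $s$ members of $\cT$. By the triangle inequality,
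\begin{equation}\label{eq:fit}
\Big(\sum_{i\in\cS}\dist(\bar g_i,\hat\cP)^2\Big)^{1/2}\le\ell_t(\hat\cP)^{1/2}+X\le2X+Y .
\end{equation}
Lemma~\ref{lem:line} now gives $\|o\|\le\frac\delta\sigma(2X+Y)$.

\textbf{Step 2: the error inside $\hat\cP$.}
For $i\in\cA$, the numbers $\hat p_{iz}$ sum to $1$ and are at least $\pmin$, so $\sum_z|\hat p_{iz}|\le\rho$. Also $\|\Pi(\gamma_z)-o\|\le\|\gamma_z\|\le\delta_s+Z$. Therefore
\begin{equation}\label{eq:ball}
\|\Pi(g_i)-o\|=\Big\|\sum_z\hat p_{iz}\big(\Pi(\gamma_z)-o\big)\Big\|\le\rho(\delta_s+Z)\qquad(i\in\cA).
\end{equation}
If $\cH\subseteq\cA$, the Byzantine clients have total weight $1-|\cH|/|\cA|\le\beta$ in $\hat\mu$. The honest projections average to $\Pi(\mu)$, which is within $\|\mu\|$ of $o$. Thus $\|\hat\mu-o\|\le\|\mu\|+\beta\rho(\delta_s+Z)$.

\textbf{Step 3: adding the two parts.}
Since $\hat\mu\in\hat\cP$, Pythagoras' theorem gives, whenever $\cH\subseteq\cA$,
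\begin{equation}\label{eq:path}
\|\hat\mu\|^2=\|o\|^2+\|\hat\mu-o\|^2\le\frac{\delta^2}{\sigma^2}(8X^2+2Y^2)+3\|\mu\|^2+3\beta^2\rho^2(\delta_s^2+Z^2).
\end{equation}
Taking expectations with \eqref{eq:noise} proves \eqref{eq:main}. Finally, $|\cH|\ge n-f$ and $\rho\le2(1+c|\pmin|)$ give $C_1\ge4+24\lambda$, $C_2\ge16\lambda+4c\rho^2\beta^2$ and $C_3\ge4\rho^2$. This proves \eqref{eq:orig}.
\end{proof}

\begin{remark}
Using the middle expression of \eqref{eq:fit} replaces $8X^2+2Y^2$ in \eqref{eq:path} by $2\ell_t(\hat\cP)+2X^2$. This implies, term by term, the pathwise inequality in Appendix~B.2.7 of \citet{boba}. Their exhaustive-search variant minimizes $\ell_t$ globally, so it has $\ell_t(\hat\cP)\le\ell_t(\cP^*)\le X^2$. The right side of \eqref{eq:main} then becomes $(3+4\lambda)\epsilon^2+3\rho^2\beta^2(c\epsilon_s^2+\delta_s^2)$, which implies their bound for that variant.
\end{remark}

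\subsection{Counterexamples without the Premise}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Give a sample with feature $x$ the loss $\frac12\|w+x\|^2$. Changing the model parameter $w$ only translates the gradients, so we take $w=0$, where the gradient is $x$. Each honest client holds one sample of a single class, and the server holds one sample per class. All samples are independent. In both examples $d=c-1$, so $\Pi$ is the identity. Let $0<\eta<1$.

\textbf{(a)} Take $c=2$, $n=6$, $f=1$, and three honest clients per class. Class~1 has $x=0$, and class~2 has $x=1\pm\eta$ with equal probabilities. Then $\bar\mu=\frac12$, and the assumptions hold with $\epsilon=\epsilon_s=\eta$, $\delta=\delta_s=\frac12$ and $\sigma^2=\frac34$.

With probability $\frac12\cdot\frac38$, the server draws $1-\eta$ and exactly one client draws $1+\eta$. That client is rejected. The other $n-f=5$ pass, so $\hat\mu=\frac25(1-\eta)<\frac25$. Hence $\E|\hat\mu-\bar\mu|^2\ge\frac3{1600}$ for every $\eta$, whereas the right side of \eqref{eq:orig} tends to $0$ with $\eta$.

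\textbf{(b)} Take $c=3$, $n=7$, $f=1$, and two honest clients per class. Classes~1 and~2 have $x=(-1,0)$ and $x=(1,0)$. Class~3 has $x=(0,\eta)$ or $(0,2-\eta)$ with equal probabilities. The expected gradients do not depend on $\eta$, and any five honest clients cover all three classes. So the assumptions hold with $\epsilon=\epsilon_s=1$ and fixed $\delta,\delta_s,\sigma$. The Byzantine client sends $(1/\eta,0)$.

With probability $\frac18$, the server draws $(0,\eta)$ and both class-3 clients draw $(0,2-\eta)$. The score $\min_z\hat p_{iz}$ is then $0$ for the four other honest clients, $\frac12(1-1/\eta)$ for the attacker, and $1-1/\eta$ for the class-3 clients. For small $\eta$ only the first four pass, and the top-up adds the attacker and one class-3 client. The first coordinate of $\hat\mu-\bar\mu$ is then $1/(6\eta)$. Hence $\E\|\hat\mu-\bar\mu\|^2\ge1/(288\eta^2)$, which is unbounded as $\eta\to0$.
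\end{proof}

\subsection{Gradient Estimation Error without the Premise}

\begin{proof}[Proof of Proposition~\ref{prop:uncond}]
We keep the notation of Appendix~\ref{app:main}, where neither Step~1 nor \eqref{eq:ball} used the premise. Let $r=|\cH\setminus\cA|/n$. Let $\cF_z$ be the affine hull of $\{\Pi(\gamma_k):k\ne z\}$, and let $h_z=\dist(\Pi(\gamma_z),\cF_z)$ be the corresponding altitude.

\textbf{Step 1: a short altitude requires large noise.}
Since $\dim\cF_z<c-1=\dim\cP^*$, there is a unit vector $u\in\cP^*$ such that $\langle u,\cdot\rangle$ is constant on $\cF_z$. A variance is at most the mean squared deviation from any constant, so \eqref{eq:moments} gives $\sigma^2\le\sum_{i\in\cS}\dist(\bar g_i,\cF_z)^2$. The point $\Pi(y_i)$ is a convex combination of the $\Pi(\gamma_k)$, so it is within $h_z$ of $\cF_z$. It is also within $\dist(\bar g_i,\hat\cP)+\|y_i-\bar g_i\|$ of $\bar g_i$. By \eqref{eq:fit}, for every $z$,
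\begin{equation}\label{eq:alt}
\sigma\le2(X+Y)+\sqrt s\,h_z .
\end{equation}

\textbf{Step 2: few honest clients are rejected.}
Let $i\in\cH\setminus\cA$. We claim that $|\pmin|h_z\le\|g_i-y_i\|$ for some $z$. If the $\Pi(\gamma_k)$ are affinely dependent, some $h_z$ is zero. Otherwise, choose $z$ with $\hat p_{iz}<\pmin$, so that $|\hat p_{iz}-p_{iz}|>|\pmin|$. The numbers $\hat p_{ik}-p_{ik}$ sum to zero, so for some $x\in\cF_z$,
\[
\Pi(g_i)-\Pi(y_i)=\sum_k(\hat p_{ik}-p_{ik})\Pi(\gamma_k)=(\hat p_{iz}-p_{iz})\big(\Pi(\gamma_z)-x\big).
\]
Taking norms proves the claim. With \eqref{eq:alt}, it shows that every $i\in\cH$ satisfies
\[
\sigma\,\I\{i\notin\cA\}\le2(X+Y)+\frac{\sqrt s}{|\pmin|}\|g_i-y_i\| .
\]
Sum over $\cH$ and divide by $n$. Since $\E\|g_i-y_i\|^2\le(\epsilon+\epsilon_s)^2$, Minkowski's inequality and \eqref{eq:noise} give
\begin{equation}\label{eq:r}
(\E r^2)^{1/2}\le\Big(2+\frac1{|\pmin|}\Big)\frac{\sqrt{n-f}}{\sigma}(\epsilon+\epsilon_s).
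\end{equation}

\textbf{Step 3: the cost of the rejections.}
Assigning the value $\hat\mu$ to each rejected client leaves the average unchanged:
\[
n(\hat\mu-o)=\sum_{i\in\cA}\big(\Pi(g_i)-o\big)+\sum_{i\notin\cA}(\hat\mu-o).
\]
The map $x\mapsto\Pi(x)-o$ is a linear contraction, and $\sum_{i\in\cH}\bar g_i=0$. So the terms with $i\in\cA\cap\cH$ have a sum of norm at most $\sum_{i\in\cH}\|g_i-\bar g_i\|+rn\delta$. Each of the other $(\beta+r)n$ terms has norm at most $\rho(\delta_s+Z)$, by \eqref{eq:ball} and convexity, or by our convention if $\cA=\emptyset$. Since $\beta+r\le1$ and $\|o\|\le\frac\delta\sigma(2X+Y)$,
\[
\|\hat\mu\|\le\frac\delta\sigma(2X+Y)+\frac1n\sum_{i\in\cH}\|g_i-\bar g_i\|+\rho Z+r(\delta+\rho\delta_s)+\rho\beta\delta_s .
\]
Minkowski's inequality with \eqref{eq:noise} and \eqref{eq:r} gives the stated bound.
\end{proof}

\end{document}
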